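\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\He}{\mathrm{He}}

\begin{document}

\title{Sharp thresholds in the entropy power inequality for Binomial random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Entropy Power Inequality (EPI) can fail for discrete random variables. Sharma, Das and Muthukrishnan proved it for the Binomial pair $(B(m,p),B(n,p))$ when $m$ and $n$ exceed a threshold that is about $4.44/p$ for small $p$. We determine the true threshold to within one trial for every $p$. In particular, the EPI holds for this pair whenever both variances are at least a constant $\mu_*\approx0.3497$, and no smaller constant will do. For $p\le1/2$, we show that the stronger inequality $H[B(n+1,p)]-H[B(n,p)]\ge\frac12\log(1+1/n)$ fails below a single threshold and holds from there on. This threshold lies within one of $\lambda_*/p$ when $p<\lambda_*\approx0.4882$. We answer both questions left open by those authors. Finally, we prove the EPI for any two Binomials, with possibly different success probabilities, whose variances exceed an absolute constant that we do not compute.
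\end{abstract}

\section{Introduction}

For independent real random variables with densities, the Entropy Power Inequality of Shannon and Stam \cite{shannon,stam} reads $\e^{2h(X+Y)}\ge\e^{2h(X)}+\e^{2h(Y)}$, with $h$ the differential entropy. In this paper, EPI refers to its literal discrete version
\begin{equation}\label{epi}
\e^{2H(X+Y)}\ge\e^{2H(X)}+\e^{2H(Y)},
\end{equation}
where $X,Y$ are independent and $H$ is the Shannon entropy in nats. Constants already violate \eqref{epi}, so the problem is to decide when it is true.

Harremo\"es and Vignat \cite{hv} proved \eqref{epi} for all pairs $(B(m,1/2),B(n,1/2))$. They observed that it is enough to have
\begin{equation}\label{inc}
H[B(n+1,p)]-H[B(n,p)]\ge\frac12\log\Big(\frac{n+1}{n}\Big).
\end{equation}
Sharma, Das and Muthukrishnan \cite[Theorem 3]{sdm} treated every $p\in(0,1)$. They proved \eqref{inc} for
\begin{equation}\label{old}
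n\ge7+\min\{4.44\,\omega,\ \omega^2+2.34\,\omega\},\qquad \omega=\frac{(2p-1)^2}{p(1-p)},
\end{equation}
and hence the EPI for $(B(m,p),B(n,p))$ with $m$ and $n$ in this range. They asked whether the left side of \eqref{inc} is concave in $p$, and whether the difference of the two sides crosses zero only once as $n$ grows.

Other work has concentrated on approximate or modified inequalities for larger classes. Tao \cite{tao} showed that $H(X+X')\ge H(X)+\frac12\log2-o(1)$ for independent copies of large entropy in a torsion-free group. Wang \cite{wang} recently obtained the analogue for different summands; see also Ref.~\cite{hat}. Gavalakis \cite{gav} proved \eqref{inc} up to an error term for sums of IID log-concave integer variables. Versions with thinning and with R\'enyi entropies appear in Refs.~\cite{jy,mmr}. These results do not locate the range in which \eqref{epi} or \eqref{inc} holds exactly, and we know of no improvement of \eqref{old} for general $p$.

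We find this range for the Binomial family. By symmetry we may take $p\le1/2$, and we write $q=1-p$. Let $n_0(p)$ be the least integer such that \eqref{inc} holds for all $n\ge n_0(p)$. Let $k_0(p)$ be the least integer such that the EPI holds for $(B(m,p),B(n,p))$ for all $m,n\ge k_0(p)$. Theorems \ref{thm-inc} and \ref{thm-epi} give
\begin{equation}\label{summary}
\Big\lfloor\frac{\lambda_*}{p}\Big\rfloor\le n_0(p)\le\Big\lceil\frac{\lambda_*}{p}\Big\rceil\quad(p<\lambda_*),
\qquad
\frac{\mu_*}{p}<k_0(p)\le\Big\lceil\frac{\mu_*}{pq}\Big\rceil\quad(p\le1/2),
\end{equation}
where $\lambda_*\approx0.4882$ and $\mu_*\approx0.3497$ are defined through the Poisson entropy. Each range in \eqref{summary} contains at most two integers.

The two questions of Ref.~\cite{sdm} are settled along the way. The zero crossing is unique, and the left side of \eqref{inc} is concave in $p$ if and only if $n\le2$.

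We then remove the assumption of a common success probability. Theorem \ref{thm-mixed} gives the EPI for two sums of independent Bernoulli variables whose variances exceed an absolute constant, provided that the sum with the smaller variance has all its success probabilities on one side of $1/2$. This covers $(B(m,p),B(n,p'))$ for all $p,p'$, once both variances are large. The constant here is not explicit. We also show that the proviso cannot be dropped.

\section{Sharp thresholds for the Binomial distribution}

The proof of \eqref{old} fixes $p$ and expands in central moments. We fix $n$ and study the dependence on $p$, which reduces the problem to estimates at a few values of $p$.

Let $S_n\sim B(n,p)$, $N=n+1$ and $\ell_n=\log(N/n)$, and put
\[
\Delta_n(p)=H(S_{n+1})-H(S_n),\qquad D_n(p)=\Delta_n(p)-\tfrac12\ell_n .
\]
Thus \eqref{inc} says $D_n(p)\ge0$. In Ref.~\cite{sdm}, $\Delta_n(p)$ is denoted $C^{(p)}(P_{X^{(n)}+1},P_{X^{(n)}})$. Let $\eta(x)=x\log x$ and $H_b(x)=-\eta(x)-\eta(1-x)$.

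The increment $\Delta_n$ is the mutual information between $S_N$ and the last trial. Given $S_N$, that trial succeeds with probability $S_N/N$. This gives the identity \cite[Lemma 2]{sdm}
\begin{equation}\label{bern}
\Delta_n(p)=H_b(p)-\E H_b(S_N/N).
\end{equation}
The right side is the error of the Bernstein polynomial of $H_b$, which Braess and Sauer \cite{bs} bounded from below away from the endpoints. Using $\E[S_Nf(S_N)]=Np\,\E f(1+S_n)$, we split it as
\begin{equation}\label{split}
\Delta_n(p)=F_n(p)+F_n(q),\qquad F_n(p)=\E\eta(S_N/N)-\eta(p)=p\,\E\log\frac{1+S_n}{Np}.
\end{equation}

For $k\ge1$, let $\gamma_k=\eta(k+1)-2\eta(k)+\eta(k-1)$. Set $b_0=-1$ and
\[
b_k=k\gamma_k-1=\sum_{\nu\ge2}\frac{k^{2-2\nu}}{\nu(2\nu-1)}\qquad(k\ge1).
\]
Then $0<b_k\le b_1=2\log2-1=0.3862\ldots$ for $k\ge1$. Hence, for a nonnegative integer random variable $K$,
\begin{equation}\label{neg}
\Pr(K=0)\ge0.28\quad\Longrightarrow\quad\E b_K<0 .
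\end{equation}
Differentiating the Bernstein polynomial twice gives $F_n''(p)=n\,\E\gamma_{1+S_{n-1}}-1/p$. Therefore
\begin{equation}\label{second}
pF_n''(p)=\E b_{S_n},\qquad pq\,\Delta_n''(p)=q\,\E b_{S_n}+p\,\E b_{n-S_n}.
\end{equation}

\begin{lemma}\label{shape}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] For some $p^\circ\in(0,1/2]$, $\Delta_n$ is strictly increasing on $[0,p^\circ]$ and strictly decreasing on $[p^\circ,1/2]$.
\item[(ii)] If $n\ge2$, then $\Delta_n$ is strictly concave on $[0,1/N]$.
\item[(iii)] On $[0,1]$, $\Delta_n$ is strictly concave for $n\le2$ and is not concave for $n\ge3$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $x=p/q$, equation \eqref{second} becomes
\begin{equation}\label{poly}
q^{-N}pq\,\Delta_n''(p)=-1-x^N+\sum_{k=1}^n\binom nk b_k\,(x^k+x^{N-k}).
\end{equation}
The coefficients have two sign changes. By Descartes' rule there are at most two positive roots, counted with multiplicity. The roots are invariant under $x\mapsto1/x$, so at most one lies in $(0,1)$. Thus, on $(0,1/2)$, $\Delta_n''$ is either negative throughout, or first negative and then positive. Since $\Delta_n'(0+)=\infty$ and $\Delta_n'(1/2)=0$, (i) follows in both cases.

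By \eqref{second}, $pq\Delta_n''=\E b_K$ for a mixture $K$ with $\Pr(K=0)=q^N+p^N$. If $N\ge3$ and $p\le1/N$, then $q^N\ge8/27>0.28$, and \eqref{neg} gives (ii).

For $n=1$, \eqref{neg} applies at every $p$. For $n=2$, \eqref{bern} gives $\Delta_2''=6H_b(1/3)-1/(pq)<3.82-4$. For $n\ge3$, the right side of \eqref{poly} at $x=1$ is at least $2(nb_1-1)>0$. This proves (iii).
\end{proof}

We next define the two constants. Let $\Pi_\lambda$ be Poisson with mean $\lambda$ and let $\cH(\lambda)=H(\Pi_\lambda)$, so that $\cH'(\lambda)=\E\log(1+\Pi_\lambda)-\log\lambda$. Put
\[
\Psi(\lambda)=\lambda\cH'(\lambda)=\E\eta(\Pi_\lambda)-\eta(\lambda),\qquad
G(\mu)=\cH(2\mu)-\cH(\mu)=\int_1^2\Psi(\mu y)\,\frac{dy}y .
\]
As in Knessl's work \cite{knessl}, we use Frullani's integral for the logarithm. With $L(x)=-\log(1-x)$, it reads $\log(1+k)=\int_0^1[1-(1-x)^k]\,dx/L(x)$. Hence
\begin{equation}\label{frul}
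\E\log(1+S_n)=\int_0^1\frac{1-(1-px)^n}{L(x)}\,dx,\qquad
\E\log(1+\Pi_\lambda)=\int_0^1\frac{1-\e^{-\lambda x}}{L(x)}\,dx .
\end{equation}
Expanding the exponential yields the known series (see Ref.~\cite{aly})
\begin{equation}\label{series}
\cH(\lambda)=\lambda-\lambda\log\lambda+\sum_{j\ge1}\frac{(-1)^{j-1}c_j\lambda^{j+1}}{(j+1)!},
\end{equation}
where
\[
c_j=\int_0^1\frac{x^j\,dx}{L(x)}=\sum_{i=1}^j(-1)^{i-1}\binom ji\log(i+1).
\]
To six places, $c_1,\dots,c_6$ are $0.693147$, $0.287682$, $0.169899$, $0.116655$, $0.087127$, $0.068664$.

\begin{lemma}\label{const}
The equations $\Psi(\lambda_*)=\frac12$ and $G(\mu_*)=\frac12\log2$ have unique solutions $\lambda_*\in(0,1)$ and $\mu_*\in(0,1/2)$. They satisfy
\[
0.488<\lambda_*<0.4883,\qquad0.349<\mu_*<0.35 .
\]
Moreover, $G(\mu)-G(\mu_*)>0.249\,(\mu-\mu_*)$ for $\mu_*<\mu\le0.405$.
\end{lemma}

\begin{proof}
As in \eqref{second}, $\lambda\Psi''(\lambda)=\E b_{\Pi_\lambda}$, which is negative for $\lambda\le1$ by \eqref{neg}. So $\Psi$ is strictly concave on $[0,1]$ and $G$ is strictly concave on $[0,1/2]$. Both vanish at $0$.

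For $\lambda\le1$, the series in \eqref{series} and its derivative are alternating with decreasing terms. Six terms give, with errors below $10^{-5}$,
\begin{gather*}
\Psi(0.488)=0.49994,\qquad\Psi(0.4883)=0.50003,\\
G(0.349)=0.34637,\qquad G(0.35)=0.34666,\qquad G(0.405)=0.36042 .
\end{gather*}
Since $\Psi(1)\ge c_1-c_2/2>1/2$, the claims about $\lambda_*$ follow, and $\Psi>1/2$ on $[1/2,1]$. Therefore $G(1/2)>\frac12\log2=0.34657\ldots$, and the claims about $\mu_*$ follow too. By concavity, the slope of the chord of $G$ over $[\mu_*,\mu]$ is at least its slope over $[0.35,0.405]$, which exceeds $0.249$.
\end{proof}

For small $p$, the term $F_n(q)$ in \eqref{split} is almost linear in $p$. Its slope at $p=0$ is
\[
\tau_n=1-n\ell_n=\sum_{j\ge1}\frac1{j(j+1)N^j}.
\]
From this series and $\ell_n=\sum_{j\ge1}1/(jN^j)$, we get
\begin{equation}\label{tau}
\tau_n\ge\frac1{2N},\qquad
\frac1{6N^2}+\frac1{6N^3}\le\ell_n-2\tau_n=\sum_{j\ge2}\frac{j-1}{j(j+1)N^j}\le\frac1{6nN}.
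\end{equation}

\begin{lemma}\label{rem}
Let $n\ge2$ and $0<p\le1/4$. Then $F_n(q)=p(\tau_n+\rho_n)$, where
\[
0\le\rho_n\le\frac p{2nN}+\frac{p^2}3 .
\]
Consequently,
\begin{equation}\label{decomp}
\Delta_n(p)/p=\E\log(1+S_n)-\log(Np)+\tau_n+\rho_n .
\end{equation}
\end{lemma}

\begin{proof}
Let $u(k)=\log(1-k/N)$ for $0\le k\le n$. By \eqref{split},
\[
f(p):=F_n(q)=q\,[\E u(S_n)-\log q],
\]
so $f(0)=0$ and $f'(0)=\tau_n$. By \eqref{second}, $qf''(p)=\E b_{n-S_n}\ge p^{n-1}(nqb_1-p)>0$ on $(0,1/4]$. Hence $\rho_n\ge0$.

The second differences of $u$ are $\log(1-(N-k)^{-2})\le-1/n^2$ for $1\le k\le n-1$. Thus $u(k)\le-k\ell_n-\binom k2/n^2$. Together with $-\log q\le p+p^2/2+p^3/(3q)$, this gives
\[
\frac{f(p)}p\le q\Big(\tau_n+\frac p{2n}\Big)+\frac{p^2}3\le\tau_n+p\Big(\frac1{2n}-\tau_n\Big)+\frac{p^2}3 .
\]
The upper bound now follows from $\tau_n\ge1/(2N)$.
\end{proof}

We can now describe all the pairs $(n,p)$ that satisfy \eqref{inc}.

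\begin{theorem}\label{thm-inc}
For each $n\ge1$, the function $D_n$ has a unique zero $p_n$ in $(0,1/2]$. It is negative on $(0,p_n)$ and positive on $(p_n,1/2]$. We have $p_1=1/2$ and
\begin{equation}\label{interlace}
\frac{\lambda_*}{n+1}<p_n<\frac{\lambda_*}n\qquad(n\ge2).
\end{equation}
For fixed $0<p\le1/2$, inequality \eqref{inc} fails for every $n<n_0(p)$ and is strict for every $n>n_0(p)$. Moreover,
\[
\lfloor\lambda_*/p\rfloor\le n_0(p)\le\lceil\lambda_*/p\rceil\qquad(0<p<\lambda_*),
\]
while $n_0(p)=2$ for $\lambda_*\le p<1/2$ and $n_0(1/2)=1$.
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app-inc}.
\end{proof}

In particular, for $p\le1/2$, inequality \eqref{inc} holds as soon as $np\ge1/2$.

\subsection{Threshold for the EPI itself}

Condition \eqref{inc} is sufficient for the EPI but not necessary. The single crossing in Theorem \ref{thm-inc} lets us replace it by an exact criterion.

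\begin{theorem}\label{thm-epi}
For each $k\ge1$ there is $r_k\in(0,1/2]$ such that, for $0<p\le1/2$, the following are equivalent:
\begin{enumerate}
\item[(a)] the EPI holds for $(B(m,p),B(n,p))$ for all $m,n\ge k$;
\item[(b)] the EPI holds for $(B(k,p),B(k,p))$;
\item[(c)] $p\ge r_k$.
\end{enumerate}
These numbers satisfy
\begin{equation}\label{rk}
kr_k(1-r_k)<\mu_*<kr_k .
\end{equation}
Hence $\mu_*/p<k_0(p)\le\lceil\mu_*/(pq)\rceil$ for $p\le1/2$. For every $p\in(0,1)$, the EPI holds for $(B(m,p),B(n,p))$ whenever $\min\{m,n\}\,pq\ge\mu_*$, and $\mu_*$ is the smallest constant with this property.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Let $a_n=\e^{2H(S_n)}/n$, as in Ref.~\cite{hv}, so that $a_{n+1}/a_n=\e^{2D_n(p)}$. By Theorem \ref{thm-inc}, $a_n$ is strictly decreasing up to $n_0(p)$ and nondecreasing afterwards.

Statement (b) says $a_{2k}\ge a_k$, which forces $2k>n_0(p)$. For $m,n\ge k$ we then have $a_{m+n}\ge a_{2k}\ge a_k$. Since $k\le m\le m+n$, the shape of the sequence gives $a_m\le\max\{a_k,a_{m+n}\}=a_{m+n}$. Likewise $a_n\le a_{m+n}$. Therefore $(m+n)a_{m+n}\ge ma_m+na_n$, which is (a).

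Statement (b) also says that
\[
\Gamma_k(p):=H(S_{2k})-H(S_k)-\tfrac12\log2=\sum_{n=k}^{2k-1}D_n(p)\ge0 .
\]
For $k=1$ take $r_1=p_1=1/2$. For $k\ge2$, $\Gamma_k$ is positive on $[1/(2k),1/2]$ by Theorem \ref{thm-inc}. It is strictly concave on $[0,1/(2k)]$ by Lemma \ref{shape}(ii), and it is negative at $0$. So it has a unique zero $r_k$ in $(0,1/2]$, and (b) is equivalent to (c).

The bounds \eqref{rk} are proved in Appendix \ref{app-rk}. For $p\le1/2$, they show that (c) holds if $kpq\ge\mu_*$ and fails if $kp\le\mu_*$. This gives the bounds on $k_0(p)$ and, by symmetry in $p$ and $q$, the variance condition. Finally, (b) fails at $p=\mu_*/k$, where the variance $\mu_*(1-\mu_*/k)$ tends to $\mu_*$ as $k\to\infty$.
\end{proof}

\section{EPI for sums of non-identical Bernoulli variables}

The variance condition in Theorem \ref{thm-epi} still makes sense when the success probabilities differ. By a \emph{Bernoulli sum} we mean a finite sum of independent Bernoulli variables with arbitrary success probabilities $\pi_i$. We call it \emph{one-sided} if all $\pi_i\le1/2$ or all $\pi_i\ge1/2$. Every Binomial is one-sided.

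For IID sums, Ref.~\cite{sdm} uses Knessl's expansion \cite{knessl}, which leads to a threshold depending on the law of the summands. We need an expansion that is uniform in the law. Let $X$ be a Bernoulli sum with variance $v$ and cumulants $\kappa_j$, and put $s=\kappa_3/v$ and $t=\kappa_4/v$. With $y_i=1-2\pi_i$ and the weights $\theta_i=\pi_i(1-\pi_i)/v$, which sum to one,
\begin{equation}\label{st}
s=\sum_i\theta_iy_i,\qquad t=\sum_i\theta_i\,\frac{3y_i^2-1}2 .
\end{equation}
In particular $|s|,|t|\le1$.

\begin{lemma}\label{expansion}
Uniformly over all Bernoulli sums, as $v\to\infty$,
\[
\frac{\e^{2H(X)}}{2\pi\e}=v-\frac{s^2}6-\frac{t^2}{24v}+O\Big(\frac{|s|}v+v^{-3/2}\Big).
\]
\end{lemma}

\begin{proof}
The proof is given in Appendix \ref{app-exp}.
\end{proof}

\subsection{One-sided case}

\begin{theorem}\label{thm-mixed}
There is an absolute constant $V_0$ with the following property. If $X,Y$ are independent Bernoulli sums, $V_0\le\Var X\le\Var Y$, and $X$ is one-sided, then \eqref{epi} holds. In particular, it holds for $(B(m,p),B(n,p'))$ whenever $mp(1-p)\ge V_0$ and $np'(1-p')\ge V_0$.
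\end{theorem}

\begin{proof}
Let $v=\Var X$, $w=\Var Y$ and $\theta=v/(v+w)$, so that $v/(2w)\le\theta\le1/2$. Cumulants add, so $s_{X+Y}=\theta s_X+(1-\theta)s_Y$, and similarly for $t$. By convexity of the square,
\begin{align*}
s_X^2+s_Y^2-s_{X+Y}^2&\ge(1-\theta)s_X^2+\theta s_Y^2\ge\frac{s_X^2}2+\frac{v\,s_Y^2}{2w},\\
\frac{t_X^2}v+\frac{t_Y^2}w-\frac{t_{X+Y}^2}{v+w}&\ge\frac{(1-\theta^2)t_X^2}v\ge\frac{3t_X^2}{4v}.
\end{align*}
Also $|s_{X+Y}|/(v+w)\le|s_X|/v+|s_Y|/w$. Let $2\pi\e\,\Sigma$ be the left side of \eqref{epi} minus the right side. For large $v$, Lemma \ref{expansion} gives an absolute constant $C$ such that
\begin{align*}
\Sigma&\ge\frac{s_X^2}{12}+\frac{v\,s_Y^2}{12w}+\frac{t_X^2}{32v}-C\Big(\frac{|s_X|}v+\frac{|s_Y|}w+v^{-3/2}\Big)\\
&\ge\frac{s_X^2}{24}+\frac{t_X^2}{32v}-\frac{6C^2}{v^2}-\frac{3C^2}{vw}-Cv^{-3/2},
\end{align*}
where the second step completes two squares.

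Since $X$ is one-sided, the $y_i$ in \eqref{st} have a common sign. Hence $\sum_i\theta_iy_i^2\le|s_X|$, and so $t_X\le(3|s_X|-1)/2$. It follows that $|s_X|\ge1/5$ or $|t_X|\ge1/5$. Thus
\[
\Sigma\ge\frac1{800v}-\frac{9C^2}{v^2}-Cv^{-3/2},
\]
which is positive once $v$ exceeds an absolute constant.
\end{proof}

\subsection{Two-sided case}

No lower bound on the variances suffices for unrestricted Bernoulli sums. To see this, we use Kemp's representation \cite{kemp} of the discrete normal law as a difference of two Heine variables.

Fix $u>0$, put $a=\e^{-1/(2u)}$, and let
\[
\Pr(W=k)=\frac{a^{k^2}}{\sqrt{2\pi u}\,\Theta(u)}\quad(k\in\mathbb Z),\qquad\Theta(u)=\sum_{j\in\mathbb Z}\e^{-2\pi^2uj^2}.
\]
The normalization follows from Poisson summation. We have
\[
H(W)=\tfrac12\log(2\pi u)+\log\Theta(u)+\frac{\Var W}{2u}.
\]
Let $W'$ be an independent copy. Bounding $H(W+W')$ by its cross-entropy with respect to the discrete normal law of parameter $2u$ gives
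\begin{equation}\label{fail}
H(W+W')-H(W)\le\tfrac12\log2+\log\frac{\Theta(2u)}{\Theta(u)}<\tfrac12\log2 .
\end{equation}

By the Jacobi triple product, $\sum_ka^{k^2}z^k$ is proportional to $\prod_{j\ge1}(1+a^{2j-1}z)(1+a^{2j-1}/z)$. So $W$ has the law of $\sum_{j\ge1}(B_j-B_j')$, where $B_j,B_j'$ are independent Bernoulli variables with parameter $\pi_j=a^{2j-1}/(1+a^{2j-1})$.

Consider the Bernoulli sum $X=\sum_{j\le M}(B_j+1-B_j')$ and an independent copy $X'$. Then
\[
H(X+X')\le H(W+W'),\qquad H(X)\ge H(W)-2\sum_{j>M}H_b(\pi_j).
\]
By \eqref{fail}, the pair $(X,X')$ violates the EPI for all large $M$. As $M\to\infty$, $\Var X$ tends to $2\sum_j\pi_j(1-\pi_j)$, which is unbounded as $u\to\infty$.

\section{Discussion and Conclusions}

\subsection{Comparison with the earlier threshold}

As $p\to0$, the bound \eqref{old} exceeds $n_0(p)$ by a factor of about $9.1$ and $k_0(p)$ by a factor of about $12.7$. The table lists the least integer allowed by \eqref{old}, together with the values given by Theorems \ref{thm-inc} and \ref{thm-epi}.
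\begin{center}
\begin{tabular}{c|c|c|c}
$p$ & Ref.~\cite{sdm} & $n_0(p)$ & $k_0(p)$\\ \hline
$0.5$ & 7 & 1 & 1\\
$0.1$ & 39 & 4 or 5 & 4\\
$0.01$ & 438 & 48 or 49 & 35 or 36
\end{tabular}
\end{center}

\subsection{Conclusions}

For a common success probability, both thresholds are now known to within one trial, and both are governed by the Poisson entropy. For different success probabilities, we have shown only that some absolute variance threshold exists. Theorem \ref{thm-epi} implies $V_0\ge\mu_*$, and we do not know whether $V_0=\mu_*$ is admissible. We have also not classified the pairs with $m<k_0(p)$ and $n\ne m$.

\appendix

\section{Proof of Theorem \ref{thm-inc}}\label{app-inc}

For $n=1$, $D_1$ is strictly concave, symmetric about $1/2$, and zero at $1/2$. So $p_1=1/2$. From now on let $n\ge2$. For small $n$ we use the following values of the finite sum \eqref{bern}, each with error below $10^{-5}$.
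\begin{center}
\begin{tabular}{c|cccc}
$n$ & 2 & 3 & 4 & 5\\ \hline
$\ell_n/2$ & 0.20273 & 0.14384 & 0.11157 & 0.09116\\
$\Delta_n(1/2)$ & 0.21576 & 0.15205 & 0.11614 & 0.09369\\
$\Delta_n(0.488/n)$ & 0.20340 & 0.14400 & &
\end{tabular}
\end{center}
We also need, for $0\le y<1$,
\begin{equation}\label{gap}
\frac{ny^2}2(1-ny)\le\e^{-ny}-(1-y)^n\le\frac{ny^2}2\,\e^{-(n-1)y}.
\end{equation}
The lower bound follows from $\e^{-ny}\ge(1-y)^n\e^{ny^2/2}$ and $(1-y)^n\ge1-ny$. The upper bound follows from the mean value theorem for $z\mapsto z^n$ and $\e^{-y}-1+y\le y^2/2$.

\medskip\noindent\emph{Step 1: $D_n(1/2)>0$.}
This is the case studied in Ref.~\cite{hv}; we include a proof. The table covers $n\le5$. Let $Z=2S_N/N-1$ with $p=1/2$. By \eqref{bern} and the Taylor series of $H_b$ at $1/2$,
\[
\Delta_n(1/2)=\sum_{\nu\ge1}\frac{\E Z^{2\nu}}{2\nu(2\nu-1)}.
\]
Here $\E Z^2=1/N$, $\E Z^4=(3N-2)/N^3$ and $\E Z^6=(15N^2-30N+16)/N^5$. Thus
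\[
\Delta_n(1/2)\ge\frac1{2N}+\frac1{4N^2}+\frac1{3N^3}-\frac1{N^4},\qquad
\frac{\ell_n}2\le\frac1{2N}+\frac1{4N^2}+\frac1{6N^3}+\frac1{8nN^3}.
\]
So $N^3D_n(1/2)\ge\frac16-\frac1N-\frac1{8n}>0$ for $n\ge6$.

Since $D_n(0)<0$, Lemma \ref{shape}(i) now shows that $D_n$ has a unique zero $p_n$ in $(0,1/2]$, with the stated signs on either side.

\medskip\noindent\emph{Step 2: $p_n<\lambda_*/n$.}
For $n=2,3$ the table gives $p_n<0.488/n$. Let $n\ge4$ and $p=\lambda_*/n$. By \eqref{frul}, \eqref{gap} and Lemma \ref{const},
\[
R:=\E\log(1+S_n)-\E\log(1+\Pi_{\lambda_*})\ge\frac{\lambda_*^2}{2n}(c_2-\lambda_*c_3)>\frac{0.0243}n .
\]
By the definition of $\lambda_*$, $\E\log(1+\Pi_{\lambda_*})-\log\lambda_*=1/(2\lambda_*)$. Also $\log(Np)=\log\lambda_*+\ell_n$ and $\ell_n/(2p)=(1-\tau_n)/(2\lambda_*)$. Substituting in \eqref{decomp} gives
\[
\frac{D_n(p)}p=R+\Big(\frac1{2\lambda_*}-1\Big)\tau_n-(\ell_n-2\tau_n)+\rho_n .
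\]
By \eqref{tau}, $\rho_n\ge0$ and $\lambda_*<0.4883$,
\[
\frac{nN\,D_n(p)}p>0.0243\,N+0.0119\,n-\frac16\ge0.1691-\frac16>0 .
\]

\medskip\noindent\emph{Step 3: $p_n>\lambda_*/N$.}
Let $p=\lambda_*/N$, so that $p<1/(2N)$. A Bernoulli variable is below the Poisson variable of the same mean in the convex order, and this order is preserved by independent sums. Hence
\[
F_n(p)=\frac{\E\eta(S_N)-\eta(\lambda_*)}N\le\frac{\Psi(\lambda_*)}N=\frac1{2N}.
\]
Using \eqref{split}, Lemma \ref{rem}, the identity $N\ell_n=1+\ell_n-\tau_n$ and \eqref{tau}, we get
\[
2N\,D_n(p)<\rho_n-(\ell_n-2\tau_n)\le\frac1{N^2}\Big(\frac1{4n}+\frac1{12}-\frac16-\frac1{6N}\Big)<0
\]
for all $n\ge2$. This proves \eqref{interlace}.

\medskip\noindent\emph{Step 4: dependence on $n$.}
For all $n\ge1$ we now have $p_{n+1}<\lambda_*/(n+1)<p_n$, so $p_n$ decreases strictly to $0$. Therefore $n_0(p)=\min\{n:p_n\le p\}$. Moreover, $D_n(p)$ is negative for $n<n_0(p)$ and positive for $n>n_0(p)$.

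From $p\ge p_{n_0}>\lambda_*/(n_0+1)$ we get $n_0\ge\lfloor\lambda_*/p\rfloor$. If $p<\lambda_*$, then $n=\lceil\lambda_*/p\rceil\ge2$ satisfies $p_n<p$, so $n_0\le n$. The remaining values of $n_0$ follow from $p_2<\lambda_*<p_1=1/2$. \qed

\section{Proof of the bounds \eqref{rk}}\label{app-rk}

For $k=1$ the bounds read $1/4<\mu_*<1/2$. Let $k\ge2$, $p\le1/4$ and $\mu=kp$. We have
\[
p\,[\log(Np)-\tau_n]=\int_{np}^{Np}\log y\,dy,\qquad
G(\mu)=\int_\mu^{2\mu}\big[\E\log(1+\Pi_y)-\log y\big]\,dy .
\]
Put $\alpha=\e^{-\mu x}$ and $\beta=(1-px)^k$. Then
\[
\int_\mu^{2\mu}\e^{-yx}\,dy=\frac{\alpha-\alpha^2}x,\qquad p\sum_{n=k}^{2k-1}(1-px)^n=\frac{\beta-\beta^2}x .
\]
Summing \eqref{decomp} over $k\le n<2k$ and using \eqref{frul}, we obtain
\begin{equation}\label{double}
\Gamma_k(p)=G(\mu)-G(\mu_*)-J+p\sum_{n=k}^{2k-1}\rho_n,\qquad
J=\int_0^1\frac{(\alpha-\beta)(\alpha+\beta-1)}{xL(x)}\,dx .
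\end{equation}

\medskip\noindent\emph{Lower bound on $r_k$.}
Take $\mu=\mu_*$, so that $p<0.175$. By \eqref{gap}, $\alpha-\beta\ge\frac12\mu px^2(1-\mu x)$. Also $\alpha+\beta-1\ge1-2\mu x>0$. Hence
\[
J\ge\tfrac12\mu p\,(c_1-3\mu c_2)>0.195\,\mu p .
\]
On the other hand, Lemma \ref{rem} gives
\[
p\sum_{n=k}^{2k-1}\rho_n\le\frac{p^2}{4k}+\frac{kp^3}3=\mu p\Big(\frac1{4k^2}+\frac p3\Big)<0.121\,\mu p .
\]
By \eqref{double}, $\Gamma_k(\mu_*/k)<0$. That is, $kr_k>\mu_*$.

\medskip\noindent\emph{Upper bound on $r_k$.}
For $k=2$, \eqref{bern} gives $\Delta_2(0.22)>0.199$ and $\Delta_3(0.22)>0.150$. Their sum exceeds $\frac12\log2$. So $r_2<0.22$, and $2r_2(1-r_2)<0.3432<\mu_*$.

For $k\ge3$, let $p<1/2$ solve $kpq=\mu_*$. Then $p<0.135$ and $\mu=\mu_*/q<0.405$. Furthermore,
\[
\mu-\mu_*=\mu p,\qquad3\mu-p=3\mu_*+p(3\mu-1)>1 .
\]
By \eqref{gap}, $0\le\alpha-\beta\le\frac12\mu px^2\e^{-(\mu-p)x}$. Also $\alpha+\beta-1\le2\alpha-1\le\alpha^2$. Therefore
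\[
J\le\frac{\mu p}2\int_0^1\frac{x\,\e^{-x}}{L(x)}\,dx\le\frac{\mu p}2\Big(c_1-c_2+\frac{c_3}2\Big)<0.246\,\mu p .
\]
Lemma \ref{const} gives $G(\mu)-G(\mu_*)>0.249\,\mu p$, and $\rho_n\ge0$. By \eqref{double}, $\Gamma_k(p)>0$. Thus $r_k<p$, and $kr_k(1-r_k)<\mu_*$. \qed

\section{Proof of Lemma \ref{expansion}}\label{app-exp}

We insert a local Edgeworth expansion into the relative entropy, as Bobkov, Chistyakov and G\"otze \cite{bcg} do for densities. All implied constants are absolute, and $v$ is large. Let $\phi$ be the standard normal density, and put
\[
\epsilon=v^{-1/2},\qquad z_k=\epsilon(k-\E X),\qquad f_k=\Pr(X=k),\qquad g_k=\epsilon\,\phi(z_k)\qquad(k\in\mathbb Z).
\]

\medskip\noindent\emph{Step 1: a uniform local expansion.}
Let $\chi(\xi)=\E\e^{i\xi(X-\E X)}$. For real $|\xi|\le\pi$,
\begin{equation}\label{cf}
|\chi(\xi)|^2=\prod_j\big[1-4\pi_j(1-\pi_j)\sin^2(\xi/2)\big]\le\e^{-4v\xi^2/\pi^2}.
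\end{equation}
For complex $|\xi|\le1$, the $j$th factor of $\chi$ is within $\pi_j(1-\pi_j)\le1/4$ of $1$. So $\log\chi$ is analytic on the unit disc and bounded there by $2v$. Cauchy's estimate gives $|\kappa_j|\le2\,j!\,v$ for $j\ge2$.

For $|\epsilon y|<1$ write
\[
\chi(\epsilon y)=\e^{-y^2/2}\e^{A(\epsilon,y)},\qquad A(\zeta,y)=\sum_{j\ge3}\frac{\kappa_j}{v\,j!}(iy)^j\zeta^{j-2}.
\]
We have $|A|\le2$ on the disc $|\zeta|\le\frac12(1+|y|)^{-3}$. Expand $\e^{A(\zeta,y)}=\sum_{j\ge0}P_j(iy)\zeta^j$. For $j\le21$, the polynomials $P_j$ have bounded degrees and coefficients. If $(1+|y|)^3\le1/(4\epsilon)$, Cauchy's estimate shows that the terms with $j\ge22$ contribute $O(\epsilon^{22}(1+|y|)^{66})$ at $\zeta=\epsilon$.

Now apply the inversion formula
\[
f_k=\frac\epsilon{2\pi}\int_{|y|\le\pi/\epsilon}\e^{-iyz_k}\chi(\epsilon y)\,dy .
\]
By \eqref{cf}, the region $(1+|y|)^3>1/(4\epsilon)$ contributes less than any power of $\epsilon$. The same is true for the integrals of $\e^{-y^2/2}P_j(iy)$, $j\le21$. Hence, uniformly in $k$,
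\begin{equation}\label{edge}
f_k=g_k\,[1+Q(z_k)]+O(\epsilon^{23}),\qquad Q=\sum_{j=1}^{21}\epsilon^jQ_j .
\end{equation}
Here $Q_j$ is obtained from $P_j$ by replacing $(iy)^r$ with the Hermite polynomial $\He_r$. In particular,
\[
Q_1=\frac s6\He_3,\qquad Q_2=\frac t{24}\He_4+\frac{s^2}{72}\He_6 .
\]

\medskip\noindent\emph{Step 2: passage to the entropy.}
Let $I=\{k:z_k^2\le16\log v\}$. For a polynomial $P$ of bounded degree and coefficients, Poisson summation and the Gaussian tail bound give
\begin{equation}\label{riem}
\sum_kg_kP(z_k)=\int P\phi+O(\e^{-v}),\qquad\sum_{k\notin I}g_k|P(z_k)|=O(v^{-3}).
\end{equation}
Put $u_k=f_k/g_k-1$ and $\varphi(u)=(1+u)\log(1+u)-u$. Since $\sum_kf_kz_k^2=1$,
\[
d:=\tfrac12\log(2\pi\e v)-H(X)=\sum_kf_k\log\frac{f_k}{g_k}=\sum_kg_k\varphi(u_k)+O(\e^{-v}).
\]

For the terms outside $I$, we use
\[
0\le g_k\varphi(u_k)\le g_k+\tfrac12f_k\,[z_k^2+\log(2\pi v)].
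\]
Bernstein's inequality gives $\Pr(X\notin I)=O(v^{-7})$, and $\sum_kf_kz_k^4=3+t/v$. By Cauchy--Schwarz and \eqref{riem}, these terms sum to $O(v^{-3})$.

On $I$ we have $g_k\ge\epsilon^{17}/\sqrt{2\pi}$. So \eqref{edge} gives $u_k=Q(z_k)+O(v^{-3})$, which tends to $0$ uniformly on $I$. Using $\varphi(u)=u^2/2-u^3/6+O(u^4)$ and \eqref{riem}, we obtain
\[
d=\frac12\int Q^2\phi-\frac16\int Q^3\phi+O\Big(\int Q^4\phi+v^{-3}\Big).
\]

\medskip\noindent\emph{Step 3: evaluation.}
The Hermite polynomials are orthogonal, with $\int\He_r^2\phi=r!$. Therefore
\[
\int Q^2\phi=\frac{s^2\epsilon^2}6+\frac{t^2\epsilon^4}{24}+O(|s|\epsilon^4+\epsilon^5).
\]
Since $Q_1$ is odd and carries the factor $s$, both $\int Q^3\phi$ and $\int Q^4\phi$ are $O(|s|\epsilon^4+\epsilon^5)$. Thus
\[
d=\frac{s^2}{12v}+\frac{t^2}{48v^2}+O\big(|s|v^{-2}+v^{-5/2}\big).
\]
Finally, $\e^{2H(X)}/(2\pi\e)=v\e^{-2d}=v-2vd+O(vd^2)$ and $vd^2=O(s^4/v+v^{-3})$. This proves the lemma. \qed

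\end{document}
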